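# Testing the fit of marginal and relational models in sparse tables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marginal and relational models impose linear constraints on the logarithms of subset sums of expected counts. This paper studies which counts need to be large for their chi-squared tests to be valid. A *cut* is the support of a nonzero linear combination of the indicators of the subsets. Let $m$ be the smallest expected count of a cut. Consider any relational, hierarchical marginal or multivariate cumulative logit model, under Poisson or multinomial sampling. The null distribution functions of the likelihood ratio, Pearson and Wald statistics are shown to be within $C/\sqrt m$ of the chi-squared one, where $C$ depends on the design only. Individual cells may have arbitrarily small expectations, and no assumption is made about their ratios. For a fixed hierarchical family, $m\to\infty$ is also necessary for the likelihood ratio approximation to hold for all linear hypotheses about the parameters. The results rest on a sign property of the design, and smoothness cannot replace it: in a smooth model with four cells, the approximation fails although every expected count tends to infinity.

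## 1 Introduction

Generalized log-linear models (Lang and Agresti, 1994) apply a log-linear structure to sums of expected counts. On a sample space with $I$ cells, which need not be a Cartesian product, such a model has the form

$$
\mathcal M=\{\nu\in\mathbb R^I_{\ge0}:\ M\nu>0,\ \ h(\nu)=0\},\qquad h(\nu)=D\log(M\nu)-b. \tag{1}
$$

The rows of $M$ are the indicators of nonempty subsets $S_1,\dots,S_R$ of cells, and $D$ has full row rank. Relational models (Klimova, Rudas and Dobra, 2012) arise when the subsets are single cells. Marginal log-linear models (Glonek and McCullagh, 1995; Bergsma and Rudas, 2002) arise when they are cells of marginal tables. The latter include marginal homogeneity, models for repeated measurements, and many graphical models (Rudas, Bergsma and Németh, 2010).

The standard theory for (1) lets all expected counts grow at the same rate (Lang, 1996, 2004). Klimova and Rudas (2016) noticed that this is impossible in relational models for intensities without the overall effect. They obtained chi-squared limits for relational models assuming only that the smallest intensity diverges. Their work raises two questions about the whole class (1). Are large expected counts enough, however unequal they are? And which counts have to be large?

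Section 2 describes the answers informally. Section 3 introduces a property of the design, called sign-regularity, and verifies it for relational, hierarchical marginal and cumulative logit models. Section 4 treats the maximum likelihood estimate (MLE). Section 5 gives a finite-sample error bound for the class (1) and shows that, for sign-regular designs, it is controlled by the smallest expected count of a cut. A converse is proved for fixed hierarchical families. Section 6 shows that smoothness alone is not sufficient. The lemmas are proved in the Appendix.

The results relate to earlier work as follows. Sparse asymptotics for ordinary log-linear models go back to Haberman (1977) and Koehler (1986). Marginal models are in general curved families, to which that work does not apply. Bergsma and Rudas (2002) proved that hierarchical marginal models are smooth, which gives chi-squared limits at each fixed positive distribution. General finite-sample bounds for likelihood ratios (Spokoiny, 2012; Anastasiou and Reinert, 2020) and results on empirical likelihood in growing dimension (Hjort, McKeague and Van Keilegom, 2009) involve regularity constants or eigenvalue conditions that depend on the true distribution. The bounds below are uniform over a sign-regular model, up to its boundary, and depend on the true distribution through one count only. I am not aware of an earlier result of this kind for marginal models.

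Several tools are borrowed. The likelihood equations are those of Aitchison and Silvey (1958), in the form familiar from empirical likelihood (Owen, 1990). The normal approximation is due to Bentkus (2003). The sign argument adapts the proof by Stewart (1989) that weighted projections are bounded uniformly in the weights. A closure condition on sign vectors of the same type was used by Müller, Hofbauer and Regensburger (2019) to study bijectivity of exponential maps.

## 2 On the counts that need to be large

Two rules are in common use. The textbook rule asks for a large expected count in every cell. It is rarely met in marginal modeling: twenty binary responses produce over a million cells. The second rule asks only that the marginal tables entering the model be well filled. For discussions of sparseness in this setting, see Agresti, Lipsitz and Lang (1992) and Bergsma, Croon and Hagenaars (2009).

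Neither rule is valid for all smooth models of the form (1). The first can fail because a constraint may link a precisely measured quantity to a poorly measured one. The quadratic error in the latter may then exceed the linear error in the former. The second can fail because strongly associated variables make different margins nearly redundant. A comparison of these margins then rests on the few observations that distinguish them.

It will be seen that the first difficulty cannot occur in a hierarchical marginal model. The second is measured by cuts. A cut collects the cells whose observations change the value of some linear combination of the subset sums. Every marginal cell is a cut, and so is the set of discordant pairs in McNemar's test. The resulting rule is that *every cut should have a large expected count*. For relational models, single cells are cuts, and the condition of Klimova and Rudas is recovered.

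## 3 Estimation and testing in marginal and relational models

As an example, suppose that two binary items are recorded on two occasions, giving $(X_1,X_2)$ and $(X_3,X_4)$. The hypothesis that the items are independent on both occasions has two degrees of freedom. Let $X_1,X_2$ be independent and uniform, and suppose that nobody changes an answer. With $N$ subjects, each cell of the two marginal tables has expectation $N/4$. Yet the likelihood ratio statistic equals that of a single $2\times2$ table, and its limit is $\chi^2_1$. The support of $1\{X_1=X_2\}-1\{X_3=X_4\}$ is a cut with expected count zero.

**Sampling and notation.** The observations $Y$ have mean $\lambda\ge0$, with $\mu=M\lambda>0$. In the Poisson case, the $Y_i$ are independent and $D$ has $K\ge1$ rows. In the multinomial case, $\lambda=Np$. The whole sample space is then included among the subsets, and $\log(1'\nu)=\log N$ is included among the constraints, so that $D$ has $K+1$ rows.

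Products, quotients and absolute values of vectors are taken componentwise, and $\Delta[y]$ is the diagonal matrix with diagonal $y$. The Euclidean and Frobenius norms are written $\|\cdot\|$, and $\|f\|_y^2=\sum_i y_if_i^2$. The letter $C$ and the symbol $O(\cdot)$ stand for absolute constants unless a dependence is indicated.

The Jacobian of $h$ is $H_\nu=D\Delta[M\nu]^{-1}M$. The MLE $\hat\lambda$ minimizes over $\mathcal M$ the Bregman divergence

$$
\mathcal B(Y,\nu)=\sum_i\{Y_i\log(Y_i/\nu_i)-Y_i+\nu_i\}.
$$

The Bregman (likelihood ratio), Pearson and Wald statistics are

$$
B=2\inf_{\nu\in\mathcal M}\mathcal B(Y,\nu),\qquad
X^2=\sum_i\frac{(Y_i-\hat\lambda_i)^2}{\hat\lambda_i},\qquad
W=h(Y)'(H_Y\Delta[Y]H_Y')^{-1}h(Y).
$$

Here $0\log0=0/0=0$. A statistic may be given any value on samples for which it is undefined.

Maximizing the likelihood over (1) is in general not a convex problem. The following lemma certifies that a solution of the likelihood equations is the global maximum.

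**Lemma 3.1.** Let $\hat\nu\in\mathcal M$ satisfy $Y=\hat\nu(1+M'w)$, where $w=D'c/(M\hat\nu)$ for some $c$. If $\|M'|w|\|_\infty<1$, then $\hat\nu$ is the unique MLE.

The accuracy of the approximations will be governed by

$$
\varepsilon(\lambda)=\sup_{c\ne0}\frac{\|M'|w_c|\|_\infty}{\|M'w_c\|_\lambda}\in(0,\infty],\qquad w_c=\frac{D'c}{\mu}. \tag{2}
$$

This quantity can be large for two reasons. The terms of $M'w_c$ may cancel, or $M'w_c$ may be concentrated on cells with few expected observations. The next definition excludes the first possibility.

A vector $w$ *conforms* to $d$ if $w_rd_r>0$ whenever $w_r\ne0$. Let $\mathcal C$ be the set of vectors conforming to some vector in the row space of $D$. The design $(M,D)$ is **sign-regular** if $M'w\neq0$ for every nonzero $w\in\mathcal C$. Since $\mathcal C$ is a finite union of closed faces of orthants, compactness then gives

$$
1\le\kappa:=\max_{w\in\mathcal C\setminus\{0\}}\frac{\|M'|w|\|_\infty}{\|M'w\|_\infty}<\infty. \tag{3}
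$$

Three classes of models will be considered.

* **Relational models.** Here $M$ is the identity, and the rows of $D$ span the kernel of a 0–1 matrix $A$ without zero columns. The total is appended in the multinomial case. An overall effect is not required.

* **Hierarchical marginal models.** The rows of $M$ are divided into blocks $M_0=1',M_1,\dots,M_s$. Let $\mathcal O_j$ consist of the vectors $w_j$ for which $M_j'w_j$ is a linear combination of rows of earlier blocks. Each row $(d_0,\dots,d_s)$ of $D$ is required to satisfy $d_j\perp\mathcal O_j$ for all $j$.

* **Multivariate cumulative logit models.** On a complete table of ordinal variables, take a margin $V$ and a vector $t$ of cut-points for its variables. For $U\subseteq V$, let $S_{V,t,U}$ be the set on which $x_v>t_v$ for $v\in U$ and $x_v\le t_v$ for $v\in V\setminus U$. The model imposes linear constraints on the parameters $\sum_U(-1)^{|V\setminus U|}\log\mu_{V,t,U}$. These are the log total, the cumulative logits and the global log odds ratios of all orders.

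The second class contains the models of Bergsma and Rudas. Suppose the blocks are margins $V_0=\emptyset,V_1,\dots,V_s$ of a complete table. Fixing the variables outside $V_j$ shows that $\mathcal O_j$ is spanned by the functions of the margins $V_l\cap V_j$, $l<j$. Thus the contrasts $d_j\perp\mathcal O_j$ give the log-linear effects that first appear in $V_j$. Constraints may link different margins.

**Theorem 3.2.** The designs in these three classes are sign-regular.

*Proof.* Suppose that $w\ne0$ conforms to a vector $d$ in the row space of $D$, and that $M'w=0$.

For a relational model with Poisson sampling, $M$ is the identity, so this is impossible. With multinomial sampling, $w$ is a multiple of $(1,\dots,1,-1)$. The kernel of $A$ then contains a strictly positive vector, which is also impossible.

For a hierarchical model, let $w_j$ be the last nonzero block of $w$. Then $M_j'w_j=-\sum_{l<j}M_l'w_l$, so $w_j\in\mathcal O_j$ and $w_j'd_j=0$. But conformity gives $w_j'd_j>0$.

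For a cumulative logit model, let $V$ be maximal among the margins on which $w$ is nonzero. Apply to $M'w$ the mixed difference between the levels $t_v+1$ and $t_v$, over all $v\in V$. This removes all terms except those indexed by $(V,t)$, and leaves $\sum_U(-1)^{|V\setminus U|}w_{V,t,U}=0$. By conformity, the nonzero terms of this sum have the same sign. Hence they all vanish, for every $t$, which contradicts the choice of $V$. ∎

The constant $\kappa$ need not reflect the size of the joint table.

**Lemma 3.3.** Consider a hierarchical marginal model on a complete table.

(i) If its nonempty margins are one-way margins, then $\kappa\le3$.

(ii) If the family of margins is closed under taking subsets and ordered by size, and each margin has at most $L$ cells, then $\kappa\le C_L\sqrt R$.

It remains to measure concentration on rare cells. For a subspace $\mathcal G\subseteq\mathbb R^I$, a *cut of $\mathcal G$* is the support of a nonzero element of $\mathcal G$. Let $m_{\mathcal G}(\lambda)$ be the smallest sum of $\lambda$ over such a cut. For the row space $\mathcal F$ of $M$, put

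$$
m(\lambda)=m_{\mathcal F}(\lambda),\qquad
\tilde m(\lambda)=\min_{f\in\mathcal F\setminus\{0\}}\frac{\|f\|_\lambda^2}{\|f\|_\infty^2}.
$$

**Lemma 3.4.** There is a constant $c_M>0$, depending only on $M$, such that

$$
c_M\,m(\lambda)\le\tilde m(\lambda)\le m(\lambda)\le\min_r\mu_r.
$$

For a sign-regular design, $\varepsilon(\lambda)\le\kappa/\sqrt{\tilde m(\lambda)}$.

## 4 Existence and asymptotic normality of the MLE

Fix $\lambda$ with $\varepsilon=\varepsilon(\lambda)<\infty$. It need not belong to the model. Multiplying $D$ and $b$ by a nonsingular matrix changes neither the model, the statistics nor $\varepsilon$. It may therefore be assumed that $H=H_\lambda$ satisfies $H\Delta[\lambda]H'=\mathrm{Id}$. Then, for $f_c=H'c=M'w_c$,

$$
\|f_c\|_\lambda=\|c\|,\qquad \|M'|w_c|\|_\infty\le\varepsilon\|c\|. \tag{4}
$$

In particular, $\|w_c\|_\infty\le\varepsilon\|c\|$, and each column $H_i$ of $H$ has norm at most $\varepsilon$. Define

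$$
\delta=h(\lambda),\qquad z=\delta+H(Y-\lambda),\qquad a=\frac{M(Y-\lambda)}{\mu},\qquad G=H\Delta[Y-\lambda]H',
$$

$$
\rho=\|\delta\|+\|H(Y-\lambda)\|+\|a\|_\mu+\|G\|/\varepsilon. \tag{5}
$$

Let $\mathscr E$ be the event that $\|a\|_\infty\le1/4$ and $\varepsilon\rho\le\gamma$, where $\gamma$ is a small absolute constant chosen in the proof of Theorem 4.2.

**Lemma 4.1.** One has $\mathbb E\rho^2\le C(R+\|\delta\|^2)$, and

$$
\mathbb P(\mathscr E^c)\le C\varepsilon(R+\|\delta\|^2)+2\sum_re^{-\mu_r/48}.
$$

The next result is deterministic. It does not require any individual $Y_i$ to be close to $\lambda_i$.

**Theorem 4.2.** On $\mathscr E$, the MLE exists and is unique. It has the form $\hat\lambda=Y(1-k)$, where

$$
\|k\|_\infty\le5\varepsilon\rho,\qquad \|k-f_z\|_Y\le C\varepsilon\rho^2.
$$

Moreover, each of the statistics $T=B,X^2,W$ satisfies

$$
\big|\sqrt T-\|z\|\big|\le C\varepsilon\rho^2. \tag{6}
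$$

*Proof.* A solution of the likelihood equations is constructed as a fixed point, and Lemma 3.1 then identifies it with the MLE.

Since $\|f_c\|_Y^2=c'(\mathrm{Id}+G)c$ and $\|G\|\le\varepsilon\rho$,

$$
\big|\,\|f_c\|_Y-\|c\|\,\big|\le\varepsilon\rho\|c\|. \tag{7}
$$

Let $\mathcal K=\{k\in\mathbb R^I:\|k\|_\infty\le1/5,\ \|k\|_Y\le3\rho\}$. For $k\in\mathcal K$, put $\nu_k=Y(1-k)$ and

$$
s=\frac{M\nu_k}{\mu}-1=a-\frac{M(Yk)}{\mu}.
$$

As $MY\le5\mu/4$, one has $\|s\|_\infty\le1/2$. By the Cauchy–Schwarz inequality,

$$
\mu_r(s_r-a_r)^2\le\tfrac54\sum_{i\in S_r}Y_ik_i^2.
$$

Multiplying by $|w_{c,r}|$, summing over $r$ and using (4) gives

$$
\sum_r|w_{c,r}|\mu_rs_r^2\le\varepsilon\|c\|\big(2\|a\|_\mu^2+\tfrac52\|k\|_Y^2\big)\le25\varepsilon\rho^2\|c\|. \tag{8}
$$

This estimate controls both the constraints and their derivatives. For the constraints, notice that

$$
c'h(\nu_k)=c'\delta+\sum_rw_{c,r}\mu_r\log(1+s_r),\qquad
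\sum_rw_{c,r}\mu_rs_r=c'H(\nu_k-\lambda).
$$

Because $|\log(1+s_r)-s_r|\le s_r^2$, it follows from (8) that

$$
\|h(\nu_k)-z+H(Yk)\|\le25\varepsilon\rho^2. \tag{9}
$$

For the derivatives, put $g_{c,k}=H_{\nu_k}'c=M'(w_c/(1+s))$. Then

$$
\|g_{c,k}\|_\infty\le\big\|M'|w_c/(1+s)|\big\|_\infty\le2\varepsilon\|c\|. \tag{10}
$$

Componentwise,

$$
(g_{c,k}-f_c)^2\le4\big(M'|w_cs|\big)^2\le4\varepsilon\|c\|\,M'(|w_c|s^2).
$$

Summing with weights $Y_i$ and using (8) yields

$$
\|g_{c,k}-f_c\|_Y\le12\varepsilon\rho\|c\|. \tag{11}
$$

On the compact convex set $\{c:\|c\|\le2\rho\}\times\mathcal K$, define the map $(c,k)\mapsto(c^*,k^*)$ by

$$
k^*=\frac{g_{c,k}}{1+g_{c,k}},\qquad c^*=c+h(\nu_{k^*}).
$$

It is verified next that, for small $\gamma$, this is a continuous map of the set into itself. By (10), $\|k^*\|_\infty\le5\varepsilon\rho\le1/5$. Since $k^*-g_{c,k}=-k^*g_{c,k}$, the bounds (7) and (11) give

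$$
\|k^*-f_c\|_Y\le C\varepsilon\rho^2. \tag{12}
$$

Thus $\|k^*\|_Y\le2\rho+C\varepsilon\rho^2\le3\rho$, and $k^*\in\mathcal K$. By (7), $\|H(Yv)\|\le(1+\varepsilon\rho)\|v\|_Y$ for every $v$. Therefore

$$
H(Yk^*)=(\mathrm{Id}+G)c+H\big(Y(k^*-f_c)\big)=c+O(\varepsilon\rho^2).
$$

Applying (9) to $k^*$, one obtains

$$
\|c^*-z\|\le C\varepsilon\rho^2. \tag{13}
$$

As $\|z\|\le\rho$, this gives $\|c^*\|\le2\rho$.

By Brouwer's theorem there is a fixed point $(c,k)$. At this point, $h(\nu_k)=0$ and $Y=\nu_k(1+g_{c,k})$. By (10) and Lemma 3.1, $\nu_k$ is the unique MLE. The bound on $\|k-f_z\|_Y$ follows from (7), (12) and (13), and it implies $\|k\|_Y=\|z\|+O(\varepsilon\rho^2)$.

Both

$$
B=2\sum_iY_i\{-\log(1-k_i)-k_i\}\qquad\text{and}\qquad X^2=\sum_i\frac{Y_ik_i^2}{1-k_i}
$$

equal $\|k\|_Y^2(1+O(\varepsilon\rho))$, which proves (6) for these statistics. Finally,

$$
\sqrt W=\max_{\|c\|=1}\frac{c'h(Y)}{\|g_{c,0}\|_Y}.
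$$

By (9) with $k=0$, $h(Y)=z+O(\varepsilon\rho^2)$. By (7) and (11), the denominator is $1+O(\varepsilon\rho)$. This proves (6) for $W$. ∎

On $\mathscr E$, the MLE vanishes in the empty cells. By (7) and (11), the Jacobian at $\hat\lambda$, restricted to the nonempty cells, has full rank. The implicit function theorem then shows that $\hat\lambda$ is a limit of positive vectors of $\mathcal M$. So $B$ is unchanged on $\mathscr E$ if the model is defined to contain positive vectors only.

Let $\Pi=H'(H\Delta[\lambda]H')^{-1}H\Delta[\lambda]$ be the projection onto the row space of $H$ that is orthogonal with respect to $\|\cdot\|_\lambda$.

**Theorem 4.3.** Consider a sequence of models and of true values $\lambda\in\mathcal M$ such that $R\varepsilon\to0$ and $\sum_re^{-\mu_r/48}\to0$. For a fixed sign-regular design, it suffices that $m(\lambda)\to\infty$. Then a unique MLE exists with probability tending to one. For any sequence of vectors $u$ with $\|u\|_\lambda=1$,

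$$
u'(\hat\lambda-\lambda)=(u-\Pi u)'(Y-\lambda)+O_p(R\varepsilon).
$$

If also $\|u\|_\infty\to0$ and $\|u-\Pi u\|_\lambda^2\to\sigma^2$, the left side converges in law to $\mathcal N(0,\sigma^2)$.

*Proof.* The sufficiency of $m(\lambda)\to\infty$ follows from Lemma 3.4. By Lemma 4.1, $\mathbb P(\mathscr E)\to1$. On $\mathscr E$, one has $u'(\hat\lambda-\lambda)=u'(Y-\lambda)-u'(Yk)$, and Theorem 4.2 gives

$$
u'(Yk)=z'H(\lambda u)+z'H\big((Y-\lambda)u\big)+O(\varepsilon\rho^2\|u\|_Y).
$$

The first term is $(\Pi u)'(Y-\lambda)$. The others are $O_p(R\varepsilon)$, because $\mathbb E\|H((Y-\lambda)u)\|^2\le\varepsilon^2$ and $\mathbb E\|u\|_Y^2=1$.

The leading term has variance $\|u-\Pi u\|_\lambda^2$. In the multinomial case this holds because the row space of $H$ contains the constants. Its coefficients are bounded by $\|u\|_\infty+\varepsilon\to0$, so the central limit theorem applies. ∎

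The dependence of $\Pi$ on $\lambda$ cannot be dropped. For the model $\lambda_3=\lambda_1\lambda_2$ at $\lambda=(t,t,t^2)$, the limiting variance of $(\hat\lambda_3-\lambda_3)/\sqrt{\lambda_3}$ is $1$. The parameter-free covariance matrix stated in Theorem 4.5 of Klimova and Rudas (2016) gives $2/3$, and should be replaced by the weighted projection. Their chi-squared limits are confirmed below.

## 5 Distributions of the Bregman, Pearson and Wald statistics

Split the sample as $Y=Y^{(1)}+Y^{(2)}$, with independent parts. In the Poisson case, each part has mean $\lambda/2$. In the multinomial case with $N\ge2$, the parts have sizes $\lfloor N/2\rfloor$ and $\lceil N/2\rceil$.

**Lemma 5.1.** There is a $K$-dimensional subspace $E$, containing $\delta$, with the following properties. Let $Y^\circ$ be $Y$, $Y^{(1)}$ or $Y^{(2)}$, with mean $\tau\lambda$, and let $Z$ be standard normal on $E$.

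(i) The vector $H(Y^\circ-\tau\lambda)$ lies in $E$. On balls of $E$, its distribution differs from that of $\sqrt\tau Z$ by at most $CK\varepsilon$.

(ii) This vector falls in any given spherical shell of $E$ of width $x$ with probability at most $C(x+K\varepsilon)$.

Let

$$
\eta=h(\lambda)'(H_\lambda\Delta[\lambda]H_\lambda')^{-1}h(\lambda)=\|\delta\|^2
$$

be the noncentrality parameter, which is zero when the model holds. For a statistic $T$, put

$$
\operatorname{err}(T)=\sup_t\big|\mathbb P(T\le t)-\mathbb P(\chi^2_K(\eta)\le t)\big|.
$$

**Theorem 5.2.** Consider any model (1), under Poisson or multinomial sampling, and any mean $\lambda$ with $M\lambda>0$ and $\varepsilon(\lambda)<\infty$. For $T=B,X^2,W$,

$$
\operatorname{err}(T)\le C(R+\eta)\,\varepsilon(\lambda)+2\sum_re^{-\mu_r/48}.
$$

*Proof.* One may assume that $\varepsilon\le1/2$. In the multinomial case, (4) applied to the constant function gives $N\ge\varepsilon^{-2}\ge4$, so the sample can be split.

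By Lemma 5.1(i), the distribution function of $\|z\|^2$ is within $CK\varepsilon$ of that of $\chi^2_K(\eta)$. By (6), for $t\ge0$,

$$
\big|\mathbb P(T\le t^2)-\mathbb P(\|z\|\le t)\big|\le\mathbb P(\mathscr E^c)+\mathbb P\big(\,|\|z\|-t|\le C\varepsilon\rho^2\big).
$$

The first term is bounded in Lemma 4.1.

To bound the second, define $\rho_j$ by (5), with $Y^{(j)}-\mathbb EY^{(j)}$ in place of $Y-\lambda$. The random part of (5) is a seminorm of $Y-\lambda$, so $\rho\le2\max(\rho_1,\rho_2)$. The second term is therefore at most

$$
\sum_{j=1}^2\mathbb P\big(\,|\|z\|-t|\le4C\varepsilon\rho_j^2\big).
$$

Given $Y^{(j)}$, the $j$th event requires the contribution of the other part to fall in a fixed shell of width at most $8C\varepsilon\rho_j^2$. By Lemma 5.1(ii), its probability is $O(\varepsilon\,\mathbb E\rho_j^2+K\varepsilon)$. The moment bound of Lemma 4.1 holds for $\rho_j$ with the same proof, and $K\le R$. ∎

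The main result follows.

**Theorem 5.3.** Let the design be sign-regular. In particular, it may be that of any relational, hierarchical marginal or multivariate cumulative logit model. Under Poisson or multinomial sampling, for every $\lambda\ge0$ with $m(\lambda)>0$ and for $T=B,X^2,W$,

$$
\operatorname{err}(T)\le\frac{C\kappa(R+\eta)}{\sqrt{\tilde m(\lambda)}}.
$$

Consequently, for every $b$ and every $\lambda\in\mathcal M$ with $m(\lambda)>0$,

$$
\sup_t\big|\mathbb P(T\le t)-\mathbb P(\chi^2_K\le t)\big|\le\frac{C_{M,D}}{\sqrt{m(\lambda)}}. \tag{14}
$$

*Proof.* Combine Theorem 5.2 with Theorem 3.2 and Lemma 3.4. The exponential terms are absorbed because $\mu_r\ge\tilde m(\lambda)$ and $e^{-x/48}\le C/\sqrt x$. ∎

Since $m(\lambda)\ge\min_i\lambda_i$, the textbook rule is valid for every fixed sign-regular design, whatever the ratios of the expected counts. The condition on cuts may also be checked on the observed table.

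**Corollary 5.4.** For a sign-regular design, let $q_\alpha$ be the upper $\alpha$ quantile of $\chi^2_K$, and let $m_0\ge1$. For every $\lambda\in\mathcal M$ and $T=B,X^2,W$,

$$
\mathbb P\big(T>q_\alpha\ \text{and}\ m(Y)\ge m_0\big)\le\alpha+C_{M,D}/\sqrt{m_0}.
$$

*Proof.* If $m(\lambda)\ge m_0/2$, use (14). Otherwise some cut has expected count below $m_0/2$. By Chebyshev's inequality, its observed count reaches $m_0$ with probability at most $2/m_0$. ∎

The explicit form of the bound allows the table to grow.

**Corollary 5.5.** Let $J$ binary variables be observed on $N$ independent subjects with a common distribution. Suppose that the smallest eigenvalue of their covariance matrix is at least $\sigma^2>0$. For any true linear hypothesis about the $J$ marginal logits, and for $T=B,X^2,W$,

$$
\operatorname{err}(T)\le\frac{CJ^{3/2}}{\sigma\sqrt N}.
$$

*Proof.* Here $R=2J+1$, and $\kappa\le3$ by Lemma 3.3. Write $f\in\mathcal F$ as $f=c_0+\sum_jc_j(x_j-\mathbb EX_j)$, with $c=(c_1,\dots,c_J)$. Then $\|f\|_\lambda^2\ge N(c_0^2+\sigma^2\|c\|^2)$ and $\|f\|_\infty\le|c_0|+\sqrt J\|c\|$. Hence $\tilde m\ge N/(1+J/\sigma^2)\ge N\sigma^2/(2J)$. ∎

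Necessity is considered next. The first step concerns hypotheses that are linear in the expected counts themselves.

**Lemma 5.6.** Fix a subspace $\mathcal G\subseteq\mathbb R^I$. In the Poisson case, let its dimension be $K\ge1$. In the multinomial case, let it contain the constants and have dimension $K+1\ge2$. For a sequence of means $\lambda^n$, let $B_n$ be the Bregman statistic of the true hypothesis $\{\nu\ge0:\nu-\lambda^n\perp\mathcal G\}$. Then $B_n$ converges in law to $\chi^2_K$ if and only if $m_{\mathcal G}(\lambda^n)\to\infty$.

For marginal homogeneity of a square Poisson table, $\mathcal G$ consists of the functions $f_{ij}=u_i-u_j$. The condition then says that $\sum_{i\in U,j\notin U}(\lambda_{ij}+\lambda_{ji})\to\infty$ for every nonempty proper set $U$ of categories. This is the reason for the term "cut".

**Theorem 5.7.** Fix blocks $M_0,\dots,M_s$ with $\operatorname{rank}M\ge2$, and let $\lambda^n$ be Poisson or multinomial means with $M\lambda^n>0$. The following statements are equivalent.

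(i) $m(\lambda^n)\to\infty$.

(ii) For every sequence of hierarchical marginal models $\mathcal M_n\ni\lambda^n$ with these blocks, $\operatorname{err}(B)\to0$.

*Proof.* Let the rows of $D^*$ form a basis of $\mathcal O_0^\perp\oplus\dots\oplus\mathcal O_s^\perp$. The row space of every hierarchical $D$ lies in that of $D^*$, so its constant $\kappa$ is at most that of $D^*$. Theorem 5.3 and Lemma 3.4 show that (i) implies (ii).

Conversely, apply (ii) to the model $D^*\log(M\nu)=D^*\log(M\lambda^n)$. This model equals $\{\nu\ge0:M\nu=M\lambda^n\}$. Indeed, suppose that $\nu$ is in the model and $M_l\nu=M_l\lambda^n$ for $l<j$. Then $M_j\nu-M_j\lambda^n$ is orthogonal to $\mathcal O_j$, while $\log M_j\nu-\log M_j\lambda^n$ belongs to $\mathcal O_j$. The inner product of these two vectors is zero, and monotonicity of the logarithm gives $M_j\nu=M_j\lambda^n$.

The dimension of $\mathcal O_j^\perp$ is the increase in rank caused by block $j$, so $D^*$ has $\operatorname{rank}M$ rows. Lemma 5.6 with $\mathcal G=\mathcal F$ now gives (i). ∎

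Theorem 5.7 concerns the whole family of hypotheses. A particular hypothesis may need only some of the cuts to be large, as marginal homogeneity shows.

## 6 Limits of the chi-squared approximation

The order $m^{-1/2}$ in (14) cannot be improved in general. If the intensity of a single cell is hypothesized to equal an integer $m$, then $\mathbb P(B=0)\sim(2\pi m)^{-1/2}$.

The factor $R$ in Theorem 5.2 cannot be replaced by $o(R)$. Take $R$ Poisson cells with $\lambda_i=R$, and the single constraint $\sum_i\log(\nu_i/R)=0$. Then $\varepsilon=1/R$. A second-order expansion shows that $\sum_i\log(Y_i/R)$ converges in law to $\mathcal N(-1/2,1)$, while $\sum_i1/Y_i\to1$ in probability. Thus $W$ converges to $\chi^2_1(1/4)$ although the model holds.

Finally, sign-regularity cannot be replaced by smoothness. Let $J\ge2$, and consider the model on $J+2$ cells given by

$$
\frac{\nu_{J+1}}{\nu_{J+1}+\nu_{J+2}}=J!\prod_{j=1}^J\frac{\nu_j}{\nu_1+\dots+\nu_J}. \tag{15}
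$$

For $J=2$, it states that the proportion of heterozygotes in one sample is the Hardy–Weinberg value given by the allele frequencies in another. The model has the form (1), with $K=1$. It is smooth on the whole positive orthant, since the derivative of the constraint with respect to $\nu_{J+2}$ never vanishes.

**Theorem 6.1.** Put $\theta=J!/J^J$ and $\lambda^n=(n,\dots,n,\theta n^3,(1-\theta)n^3)$. Then $\lambda^n$ satisfies (15), and all its components diverge. Under Poisson or multinomial sampling, $B$ converges in law to $\chi^2_{J-1}+\max(Z,0)^2$, where $Z$ is an independent standard normal variable.

*Proof.* The model restricts only the proportions within the two groups of cells. Let $N_1,N_2$ be the observed group totals, and $\hat q,\hat\theta$ the observed proportions. With $\pi(q)=J!\prod_jq_j$,

$$
B=\inf_q\big\{2N_1\mathrm{KL}(\hat q,q)+2N_2\mathrm{KL}(\hat\theta,\pi(q))\big\},
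$$

where $q$ ranges over probability vectors and the second divergence is between Bernoulli distributions.

The function $\pi$ has its unique maximum $\theta$ at the uniform vector $q_0$, and this maximum is nondegenerate. Hence $\theta-\pi(q)\ge c_J\|q-q_0\|^2$. The objective is $O_p(1)$ at $q_0$. So at a minimizer, $\theta-\pi(q)=O_p(n^{-3/2})$ and $\|q-q_0\|=O_p(n^{-3/4})$.

On neighborhoods of that size, the first term equals $2N_1\mathrm{KL}(\hat q,q_0)+o_p(1)$, which converges to $\chi^2_{J-1}$. The second term is smallest when $\pi(q)=\min(\hat\theta,\theta)$, and this value is attained in such a neighborhood. Its minimum converges to $\max(Z,0)^2$. The two groups are independent given their totals, which completes the proof. ∎

For $J=2$, the nominal 5% test therefore has limiting rejection probability about 9.8%. This probability approaches one as $J$ increases. The mechanism, curvature magnified by unequal precision, is known from weakly identified econometric models (Andrews and Mikusheva, 2016). By Theorem 5.3, it cannot invalidate the test of a fixed sign-regular design once the expected counts of all cuts diverge.

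## Appendix

**Proof of Lemma 3.1.** Put $g=M'w$. Since $1+g>0$, the vectors $Y$ and $\hat\nu$ have the same support. For $\nu\in\mathcal M$ with $\mathcal B(Y,\nu)<\infty$, substitution of $Y=\hat\nu(1+g)$ gives

$$
\mathcal B(Y,\nu)-\mathcal B(Y,\hat\nu)=\sum_i(1+g_i)\mathcal B(\hat\nu_i,\nu_i)-g'(\nu-\hat\nu).
$$

Both vectors satisfy the constraints, so $\sum_rw_r(M\hat\nu)_r\log\{(M\hat\nu)_r/(M\nu)_r\}=0$. Write $w^+$ and $w^-$ for the positive and negative parts of $w$. By the log-sum inequality,

$$
g'(\nu-\hat\nu)=\sum_rw_r\mathcal B\big((M\hat\nu)_r,(M\nu)_r\big)\le\sum_i(M'w^+)_i\,\mathcal B(\hat\nu_i,\nu_i).
$$

The difference of the divergences is thus at least $\sum_i\{1-(M'w^-)_i\}\mathcal B(\hat\nu_i,\nu_i)$. This is positive unless $\nu=\hat\nu$. ∎

**Proof of Lemma 3.3.** Let $w\in\mathcal C$ and $f=M'w$. Regard each block of $w$ as a function of the variables in its margin. It suffices to bound the sum of the supremum norms of the blocks.

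(i) For $j\ge1$, the block $w_j$ conforms to a vector with sum zero, so $\min w_j\le0\le\max w_j$. Hence $\min f\le w_0\le\max f$, which gives $|w_0|\le\|f\|_\infty$. Also,

$$
\sum_{j\ge1}\|w_j\|_\infty\le\sum_{j\ge1}(\max w_j-\min w_j)=\max f-\min f\le2\|f\|_\infty.
$$

(ii) Write $f^{[V]}$ for the $V$-interaction of $f$ in the orthogonal decomposition under the uniform distribution, and $\|\cdot\|_2$ for the corresponding norm. The block $w_V$ conforms to a pure $V$-interaction, so $w_V^{[V]}=0$ implies $w_V=0$. By compactness, and since finitely many shapes of tables have at most $L$ cells, $\|w_V\|_\infty\le C_L\|w_V^{[V]}\|_2$. As $f^{[V]}=\sum_{U\supseteq V}w_U^{[V]}$,

$$
\|w_V\|_\infty\le C_L\Big(\|f^{[V]}\|_2+\sum_{U\supsetneq V}\|w_U\|_\infty\Big).
$$

Each margin has at most $\log_2L$ variables and at most $L$ subsets. Sum over the margins of each size and use downward induction on the size. With a larger $C_L$, this gives

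$$
\sum_V\|w_V\|_\infty\le C_L\sum_V\|f^{[V]}\|_2\le C_L\sqrt R\,\|f\|_\infty.\qquad∎
$$

**Proof of Lemma 3.4.** The second inequality holds because $\|f\|_\lambda^2$ is at most $\|f\|_\infty^2$ times the expected count of the support of $f$. The third holds because each $S_r$ is a cut.

For the first, consider the sets $U$ of cells such that restriction to $U$ is injective on $\mathcal F$. There are finitely many of them, so some $c>0$ satisfies $\max_{i\in U}|f_i|\ge c\|f\|_\infty$ for all such $U$ and all $f\in\mathcal F$. If $\|f\|_\infty=1$, the set $\{i:|f_i|<c\}$ is not of this kind. A nonzero element of $\mathcal F$ therefore vanishes on it, and its complement contains a cut. Thus $\|f\|_\lambda^2\ge c^2m(\lambda)$.

Finally, $w_c$ conforms to $D'c$, and $M'w_c\in\mathcal F$. The bound on $\varepsilon$ follows from (2) and (3). ∎

**Proof of Lemma 4.1.** Under both sampling schemes, $\operatorname{Var}(f'Y)\le\|f\|_\lambda^2$. Also, $\sum_i\lambda_i\|H_i\|^2$ is the number of rows of $D$, which is at most $R$. Hence

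$$
\mathbb E\|H(Y-\lambda)\|^2\le R,\qquad \mathbb E\|a\|_\mu^2\le R,\qquad
\mathbb E\|G\|^2\le\sum_i\lambda_i\|H_i\|^4\le\varepsilon^2R.
$$

This proves the moment bound. Markov's inequality gives $\mathbb P(\varepsilon\rho>\gamma)\le C\varepsilon(R+\|\delta\|^2)^{1/2}$. Chernoff's bound for Poisson and binomial variables gives $\mathbb P(|a_r|>1/4)\le2e^{-\mu_r/48}$. ∎

**Proof of Lemma 5.1.** The following result of Bentkus (2003) is used. Let $X_1,\dots,X_n$ be independent, identically distributed, centered random vectors whose sum has identity covariance. On Euclidean balls, the distribution of the sum differs from the standard normal one by at most $Cn\,\mathbb E\|X_1\|^3$, where $C$ does not depend on the dimension.

In the Poisson case, take $E=\mathbb R^K$. The vector $H(Y^\circ-\tau\lambda)$ has covariance $\tau\,\mathrm{Id}$ and is, for every $n$, a sum of $n$ independent, identically distributed, centered vectors. As $n\to\infty$, the sum of their third absolute moments tends to $\tau\sum_i\lambda_i\|H_i\|^3\le K\varepsilon$.

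In the multinomial case, the constraint on the total provides a vector $e$ with $H'e=1$ and $e'\delta=0$. Take $E=e^\perp$. Then $e'H(Y^\circ-\tau\lambda)=0$, and $f_c'\lambda=c'e=0$ for $c\in E$. So $H(Y^\circ-\tau\lambda)$ is the sum, over the observations, of the projections onto $E$ of the corresponding columns of $H$. These are centered and have norm at most $\varepsilon$. Their sum has covariance $\tau\,\mathrm{Id}$ on $E$, so their third absolute moments add up to at most $K\varepsilon$.

Since $\tau\ge1/3$, part (i) follows in both cases.

For any $v\in E$, the law of $\|Z+v\|$ is a Poisson mixture of central chi distributions, whose densities are bounded by an absolute constant. A shell of width $x$ therefore has probability at most $Cx$ under the law of $\sqrt\tau Z$. Since a shell is a difference of two balls, (ii) follows from (i). ∎

**Proof of Lemma 5.6.** It suffices to prove the equivalence along subsequences on which every $\lambda_i^n$ converges in $[0,\infty]$. The index $n$ is omitted. In the multinomial case with bounded $N$, both statements are false, so it may be assumed that $N\to\infty$.

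Let $S$ be the set of cells with finite limits and $L$ its complement. Let $\mathcal G_0$ consist of the elements of $\mathcal G$ that vanish on $L$, and put $K_0=\dim\mathcal G_0$. Then $m_{\mathcal G}(\lambda)\to\infty$ exactly when $K_0=0$. Let $\mathcal G_1$ be the restriction of $\mathcal G$ to $L$. For a fixed linear map $\Psi$, the hypothesis is equivalent to

$$
\nu_S-\lambda_S\perp\mathcal G_0,\qquad \nu_L-\lambda_L+\Psi(\nu_S-\lambda_S)\perp\mathcal G_1. \tag{16}
$$

Let $B_0$ be the minimum of $2\mathcal B(Y_S,\nu_S)$ over $\nu_S\ge0$ under the first condition alone.

The elementary bounds $(\sqrt y-\sqrt v)^2\le\mathcal B(y,v)\le(y-v)^2/v$ show that $\mathcal B(Y,\lambda)=O_p(1)$. They also show that $\nu_S=O_p(1)$ at the minimizers of both problems, and that $\zeta=(\nu_L-\lambda_L)/\sqrt{\lambda_L}=O_p(1)$ at the minimizer of the full problem. Put $\xi=(Y_L-\lambda_L)/\sqrt{\lambda_L}$, and let $P$ be the orthogonal projection onto $\sqrt{\lambda_L}\,\mathcal G_1$. Uniformly for bounded $\nu_S$ and $\zeta$,

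$$
2\mathcal B(Y_L,\nu_L)=\|\xi-\zeta\|^2+o_p(1).
$$

The second condition in (16) fixes $P\zeta$ at a value that is $o(1)$, and leaves $\zeta-P\zeta$ free. Minimizing gives

$$
B=B_0+\|P\xi\|^2+o_p(1).
$$

Given $Y_S$, the vector $\xi$ is asymptotically standard normal in the Poisson case. In the multinomial case it is asymptotically standard normal on the orthogonal complement of $\sqrt{\lambda_L}$, and $\sqrt{\lambda_L}$ lies in the range of $P$. In both cases, $\|P\xi\|^2$ converges to $\chi^2_{K-K_0}$ and is asymptotically independent of $Y_S$.

If $K_0=0$, then $B_0=0$, and $B$ converges to $\chi^2_K$.

Suppose that $K_0\ge1$. The vector $Y_S$ converges in total variation to a Poisson vector, and $B_0$ is a tight sequence of functions of $Y_S$. By a diagonal argument, $B_0$ has a discrete limit law along a subsequence. If $B$ converged to $\chi^2_K$, division of characteristic functions would identify this law as $\chi^2_{K_0}$, which is continuous. This contradiction completes the proof. ∎

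## References

Agresti, A., Lipsitz, S. and Lang, J. B. (1992). Comparing marginal distributions of large, sparse contingency tables. *Comput. Statist. Data Anal.* 14, 55–73.

Aitchison, J. and Silvey, S. D. (1958). Maximum-likelihood estimation of parameters subject to restraints. *Ann. Math. Statist.* 29, 813–828.

Anastasiou, A. and Reinert, G. (2020). Bounds for the asymptotic distribution of the likelihood ratio. *Ann. Appl. Probab.* 30, 608–643.

Andrews, I. and Mikusheva, A. (2016). A geometric approach to nonlinear econometric models. *Econometrica* 84, 1249–1264.

Bentkus, V. (2003). On the dependence of the Berry–Esseen bound on dimension. *J. Statist. Plann. Inference* 113, 385–402.

Bergsma, W., Croon, M. and Hagenaars, J. A. (2009). *Marginal Models: For Dependent, Clustered, and Longitudinal Categorical Data*. Springer.

Bergsma, W. and Rudas, T. (2002). Marginal models for categorical data. *Ann. Statist.* 30, 140–159.

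Glonek, G. F. V. and McCullagh, P. (1995). Multivariate logistic models. *J. Roy. Statist. Soc. B* 57, 533–546.

Haberman, S. J. (1977). Log-linear models and frequency tables with small expected cell counts. *Ann. Statist.* 5, 1148–1169.

Hjort, N. L., McKeague, I. W. and Van Keilegom, I. (2009). Extending the scope of empirical likelihood. *Ann. Statist.* 37, 1079–1111.

Klimova, A. and Rudas, T. (2016). Testing the fit of relational models. arXiv:1612.02416.

Klimova, A., Rudas, T. and Dobra, A. (2012). Relational models for contingency tables. *J. Multivariate Anal.* 104, 159–173.

Koehler, K. J. (1986). Goodness-of-fit tests for log-linear models in sparse contingency tables. *J. Amer. Statist. Assoc.* 81, 483–493.

Lang, J. B. (1996). Maximum likelihood methods for a generalized class of log-linear models. *Ann. Statist.* 24, 726–752.

Lang, J. B. (2004). Multinomial-Poisson homogeneous models for contingency tables. *Ann. Statist.* 32, 340–383.

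Lang, J. B. and Agresti, A. (1994). Simultaneously modeling joint and marginal distributions of multivariate categorical responses. *J. Amer. Statist. Assoc.* 89, 625–632.

Müller, S., Hofbauer, J. and Regensburger, G. (2019). On the bijectivity of families of exponential/generalized polynomial maps. *SIAM J. Appl. Algebra Geom.* 3, 412–438.

Owen, A. (1990). Empirical likelihood ratio confidence regions. *Ann. Statist.* 18, 90–120.

Rudas, T., Bergsma, W. and Németh, R. (2010). Marginal log-linear parameterization of conditional independence models. *Biometrika* 97, 1006–1012.

Spokoiny, V. (2012). Parametric estimation. Finite sample theory. *Ann. Statist.* 40, 2877–2909.

Stewart, G. W. (1989). On scaled projections and pseudoinverses. *Linear Algebra Appl.* 112, 189–193.
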